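\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MINC}{\mathcal{MINC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sv}{{\upharpoonright}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\kd}[1]{\mathsf{#1}}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\tile}{tile}

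\title{Dense subteams and the expressive power of\\ modal logic with team atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a class of Kripke models with teams regular if it has the empty team property and is closed under unions and under $k$-bisimulation for some $k$. Hella and Stumpf proved that modal logic with all inclusion atoms defines exactly the regular classes. In the same setting (lax semantics, finitely many proposition symbols) we extend their theorem to every set $\cA$ of regular atoms: modal logic with the atoms in $\cA$ defines exactly the regular classes that are closed under what we call $\cA$-dense subteams. This covers continuum many logics. In particular, we characterise modal inclusion logic with purely propositional atoms, and we show that the modal depth of the arguments of inclusion atoms induces a strict hierarchy. For these fragments it is decidable whether a given formula of modal inclusion logic is expressible. For a suitable finite set of regular atoms, the same problem is undecidable.
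\end{abstract}

\section{Introduction}

An \emph{inclusion atom} is an expression
\[
\alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n
\]
whose arguments are formulas of basic modal logic $\ML$. It is evaluated in a \emph{team}, that is, in a set of states of a Kripke model. It says that each sequence of truth values taken by the left side in the team is taken there by the right side too. Adding all these atoms to $\ML$ gives modal inclusion logic, $\MINC$.

Team semantics goes back to Hodges \cite{hodges}. It was brought to modal logic by V\"a\"an\"anen \cite{vaananen}, and inclusion atoms are due to Galliani \cite{galliani}. A general notion of atom was proposed by Kuusisto \cite{kuusisto} and adapted to modal logic by Kontinen et al.\ \cite{mil}.

Several modal team logics have been characterised by closure properties. Hella et al.\ \cite{hlsv} showed that $\ML(\varovee)$, modal logic with intuitionistic disjunction, defines the nonempty downwards closed classes that are closed under team $k$-bisimulation for some $k$. Kontinen et al.\ \cite{kmsv} showed that $\MINC$ with $\varovee$ defines, apart from the treatment of the empty team, all classes closed under team $k$-bisimulation for some $k$. Our starting point is the theorem of Hella and Stumpf \cite[Theorem 3.10]{hs}. Over finitely many proposition symbols, a class is definable in $\MINC$ if and only if it is \emph{regular}, by which we mean that
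\begin{itemize}
\item it has the empty team property,
\item it is closed under unions, and
\item it is closed under team $k$-bisimulation for some $k$.
\end{itemize}
Anttila, H\"aggblom and Yang \cite{ahy} refined this by showing that the atoms $\top\subseteq\alpha$ suffice. Yang \cite{yang} proved that several other union closed atoms are expressively complete in the propositional case.

These results on union closed logics concern atoms that are strong enough to reach all regular classes. They do not describe the logics with weaker atoms. The most prominent of these allows only proposition symbols as arguments of inclusion atoms; its complexity is studied in \cite{hkmv,hkmvi}. It is known to be weaker than $\MINC$ (\cite[Example 3.3]{hs}, see also \cite{sv}). For its propositional fragment, H\"aggblom, Hirvonen and V\"a\"an\"anen \cite{hhv} derive such a separation from a weak form of downwards closure. To our knowledge, the expressive power of the modal logic has not been characterised.

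In this paper we treat all sets of regular atoms at once. As in \cite{hs}, we use lax semantics and finitely many proposition symbols. Let $\cA$ be any set of regular classes, and let $\ML(\cA)$ be modal logic with an atom for each of them. A subteam $S$ of $T$ is called \emph{$\cA$-dense} if, whenever both teams are moved along the paths through a given sequence of sets, each atom true in the image of $T$ is true in the image of $S$. Our first main result is Theorem~\ref{main}:
\begin{quote}
A class is definable in $\ML(\cA)$ if and only if it is regular and closed under $\cA$-dense subteams.
\end{quote}
If $\cA$ consists of all inclusion atoms, the new condition holds automatically, and we get the theorem of Hella and Stumpf. We also determine exactly for which sets of regular atoms their theorem remains true. The proof has a variant for logics with $\varovee$, in which the atoms need only be closed under bounded bisimulation. That variant contains the two results from \cite{hlsv,kmsv} quoted above.

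Our second main result makes the new condition explicit for inclusion atoms with arguments from any given set $\Gamma$ of modal formulas (Theorem~\ref{gamma}). Here density reduces to a simple relation between two states, which we call \emph{absorption}. It follows that unary atoms always suffice, even if the arguments must be proposition symbols, and that the modal depth of the arguments induces a strict hierarchy. Suppose that $\Gamma$ consists of the proposition symbols, or of all formulas up to a given depth. Then a definable class that is closed under $k$-bisimulation has a definition of depth at most $k$, and definability can be tested in one finite model.

Our third main result shows that the last two properties fail in general (Theorem~\ref{undec}). There is a finite set $\cA$ of regular atoms of modal depth at most one for which it is undecidable whether a given $\MINC$-formula is expressible in $\ML(\cA)$. For this set, the depth of a definition has no computable bound, and closure under dense subteams cannot be restricted to finite models.

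The outer shape of our defining formulas, a disjunction of one formula for each team in the class, is taken from \cite{hlsv,kmsv,hs}. In those papers each disjunct determines its team up to $k$-bisimilarity, or up to subteams. With arbitrary atoms this is impossible, and the main task is to find out what the disjuncts do determine. For this we combine density with a compactness argument of the kind familiar from preservation theorems.

\section{Basic definitions and preliminaries}

We first introduce the logics and recall the standard facts on bounded bisimulation. Throughout, $\Phi$ is a finite nonempty set of proposition symbols.

\subsection{Syntax and team semantics}

The formulas of $\ML$ are built from the literals $p$ and $\neg p$, $p\in\Phi$, with $\land$, $\lor$, $\Diamond$ and $\Box$. We denote them by $\alpha,\beta,\gamma,\delta$. We write $\neg\alpha$ for the negation normal form of the negation of $\alpha$, and $\md(\alpha)$ for the modal depth of $\alpha$. The constants $\top$ and $\bot$ abbreviate $p\lor\neg p$ and $p\land\neg p$. An empty disjunction is $\bot$.

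Let $K=(W,R,V)$ be a Kripke model over $\Phi$. For a team $T\subseteq W$, let $R[T]$ be the set of all successors of states in $T$, and put $R[w]=R[\{w\}]$. We write $T[R]S$ if $S\subseteq R[T]$ and every state in $T$ has a successor in $S$.

\begin{definition}
The (lax) team semantics of $\ML$ and of the intuitionistic disjunction $\varovee$ is given by
\begin{align*}
K,T\models p &\iff T\subseteq V(p),\\
K,T\models\neg p &\iff T\cap V(p)=\emptyset,\\
K,T\models\varphi\land\psi &\iff K,T\models\varphi\text{ and }K,T\models\psi,\\
K,T\models\varphi\lor\psi &\iff T=T_1\cup T_2\text{ for some }T_1,T_2\text{ with }K,T_1\models\varphi\text{ and }K,T_2\models\psi,\\
K,T\models\varphi\varovee\psi &\iff K,T\models\varphi\text{ or }K,T\models\psi,\\
K,T\models\Diamond\varphi &\iff K,S\models\varphi\text{ for some }S\text{ with }T[R]S,\\
K,T\models\Box\varphi &\iff K,R[T]\models\varphi.
\end{align*}
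Furthermore, $K,T\models\alpha_1\ldots\alpha_n\subseteq\beta_1\ldots\beta_n$ if for each $w\in T$ there is $v\in T$ such that, for all $i$, the truth value of $\alpha_i$ at $w$ equals that of $\beta_i$ at $v$.
\end{definition}

We omit $K$ when it is clear from the context. Let $\ext{\alpha}$ be the set of states that satisfy $\alpha$ in ordinary Kripke semantics. Formulas of $\ML$ are \emph{flat}: $T\models\alpha$ if and only if $T\subseteq\ext{\alpha}$ (see \cite{hlsv}). Note also that $T\models\top\subseteq\alpha$ if and only if $T$ is empty or meets $\ext{\alpha}$.

\subsection{Types and Hintikka-formulas}

A \emph{$0$-type} is a subset of $\Phi$. A \emph{$(k+1)$-type} is a pair consisting of a $0$-type and a set of $k$-types. The types of a state $w$ are
\[
\tp_0(w)=\{p\mid w\in V(p)\},\qquad \tp_{k+1}(w)=\bigl(\tp_0(w),\tp_k(R[w])\bigr),
\]
where $\tp_k(T)=\{\tp_k(w)\mid w\in T\}$. Two states are \emph{$k$-bisimilar} if they have the same $k$-type. Two teams $T$ and $T'$, possibly in different models, are \emph{team $k$-bisimilar} if $\tp_k(T)=\tp_k(T')$.

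We use the following standard facts (see \cite{go}). There are finitely many $k$-types. The $k$-type of a state determines its $j$-type for $j\le k$, and the truth value of every formula of depth at most $k$. Each $k$-type $\tau$ has a \emph{Hintikka-formula} $\chi_\tau$ of depth at most $k$, which is true exactly at the states of type $\tau$. For a set $A$ of $k$-types we put $\chi_A=\bigvee_{\tau\in A}\chi_\tau$. Thus $T\models\chi_A$ if and only if $\tp_k(T)\subseteq A$.

Two particular models will be needed. The first is the finite model $U_k$. Its states are the pairs $(j,\tau)$, where $j\le k$ and $\tau$ is a $j$-type. The valuation is read off from $\tau$, the states $(0,\tau)$ have no successors, and the successors of $(j+1,(P,A))$ are the states $(j,\sigma)$ with $\sigma\in A$. The states with first component $j$ form the \emph{level} $L_j$. By induction, the $j$-type of $(j,\tau)$ is $\tau$. Hence $L_j$ contains exactly one state of each $j$-type.

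The second is the \emph{canonical model} $C$. Its states are the maximal finitely satisfiable sets of $\ML$-formulas, and $uRv$ holds if and only if $\Diamond\alpha\in u$ for all $\alpha\in v$. A state of $C$ satisfies exactly the formulas it contains, and every finitely satisfiable set is contained in a state \cite[Section 4.2]{brv}.

\subsection{Atoms and closure properties}

By a \emph{class} we mean a class $\cK$ of pairs $(K,T)$, where $T$ is a team of $K$. It has the \emph{empty team property} if it contains all pairs $(K,\emptyset)$. It is \emph{closed under unions} if it contains $(K,\bigcup_{i\in I}T_i)$ whenever $I\neq\emptyset$ and it contains each $(K,T_i)$. It is \emph{closed under team $k$-bisimulation} if membership of $(K,T)$ depends only on $\tp_k(T)$. A class is \emph{regular} if it has the first two properties, and the third for some $k$.

\begin{definition}
An \emph{atom} is a class $\theta$ that is closed under team $k$-bisimulation for some $k$. The least such $k$ is $\md(\theta)$. For a set $\cA$ of atoms, the formulas of $\ML(\cA)$ are built from literals and members of $\cA$ with $\land$, $\lor$, $\Diamond$ and $\Box$, where
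\[
K,T\models\theta\iff(K,T)\in\theta .
\]
In $\ML(\varovee,\cA)$ the connective $\varovee$ is allowed as well. Modal depth extends to these formulas in the usual way.
\end{definition}

An inclusion atom with arguments of depth at most $d$ is a regular atom of depth at most $d$. The logic $\MINC$ is $\ML(\cA)$ for the set $\cA$ of all inclusion atoms. When convenient, we identify a formula with the class it defines.

\begin{proposition}\label{closure}
Let $\cA$ be a set of atoms.
\begin{enumerate}[(a)]
\item Each formula of $\ML(\varovee,\cA)$ of depth at most $k$ is closed under team $k$-bisimulation.
\item If all atoms in $\cA$ have the empty team property, then so do all formulas of $\ML(\cA)$.
\item If all atoms in $\cA$ are closed under unions, then so are all formulas of $\ML(\cA)$.
\end{enumerate}
\end{proposition}

\begin{proof}
These are the inductions of \cite[Propositions 3.5--3.7]{hs}. The steps for $\land$, $\lor$, $\Diamond$ and $\Box$ do not depend on the choice of atoms. The case of an atom holds by assumption, and the step for $\varovee$ in (a) is immediate.
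\end{proof}

By (a), there are only finitely many inequivalent formulas of each depth, even if $\cA$ is infinite.

\section{Modal logic with arbitrary atoms}

In this section we fix a set $\cA$ of atoms. We introduce closure under dense subteams, show that all formulas have this property, and then prove that it is the only further restriction on the definability of regular classes.

\begin{definition}
A \emph{sieve} in $K=(W,R,V)$ is a sequence $\bar X=(X_0,\ldots,X_n)$, $n\geq0$, of subsets of $W$. For a team $T$, let $T\sv\bar X$ be the set of last states of the paths $w_0Rw_1R\cdots Rw_n$ such that $w_0\in T$ and $w_i\in X_i$ for all $i\le n$.
\end{definition}

\begin{definition}
A team $S$ is \emph{$\cA$-dense} in $T$ if $S\subseteq T$ and
\[
T\sv\bar X\models\theta\quad\Longrightarrow\quad S\sv\bar X\models\theta
\]
for all sieves $\bar X$ and all $\theta\in\cA$. A class $\cK$ is \emph{closed under $\cA$-dense subteams} if $(K,S)\in\cK$ whenever $(K,T)\in\cK$ and $S$ is $\cA$-dense in $T$.
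\end{definition}

The sets in a sieve are arbitrary and need not be definable. We usually write ``dense'' for ``$\cA$-dense''.

\begin{lemma}\label{steps}
If $S$ is dense in $T$, then $S\cap X$ is dense in $T\cap X$ for every $X\subseteq W$, and $R[S]$ is dense in $R[T]$.
\end{lemma}

\begin{proof}
For every team $Q$ we have $(Q\cap X)\sv\bar X=Q\sv(X\cap X_0,X_1,\ldots,X_n)$ and $R[Q]\sv\bar X=Q\sv(W,X_0,\ldots,X_n)$.
\end{proof}

\begin{proposition}\label{sound}
Every formula of $\ML(\varovee,\cA)$ is closed under $\cA$-dense subteams.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. Assume that $T\models\varphi$ and that $S$ is dense in $T$.
\begin{enumerate}[-]
\item If $\varphi$ is a literal, then $S\models\varphi$ because $S\subseteq T$. If $\varphi\in\cA$, use the sieve $(W)$.
\item The cases of $\land$ and $\varovee$ follow directly from the induction hypothesis.
\item Let $\varphi=\psi_1\lor\psi_2$, and let $T=T_1\cup T_2$ with $T_i\models\psi_i$. By Lemma~\ref{steps}, $S\cap T_i$ is dense in $T_i$, so $S\cap T_i\models\psi_i$. The union of these two teams is $S$.
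\item Let $\varphi=\Box\psi$. Since $R[S]$ is dense in $R[T]$, we have $R[S]\models\psi$.
\item Let $\varphi=\Diamond\psi$, and let $T[R]Q$ with $Q\models\psi$. By Lemma~\ref{steps}, $Q'=R[S]\cap Q$ is dense in $R[T]\cap Q=Q$, so $Q'\models\psi$. Every state in $S$ has a successor in $Q$, and this successor lies in $Q'$. Hence $S[R]Q'$.\qedhere
\end{enumerate}
\end{proof}

For the converse, we first express the effect of a definable sieve. We iterate the usual relativisation $\neg\alpha\lor(\alpha\land\psi)$ of a team formula $\psi$. The \emph{path formulas} are defined, for $\theta\in\cA$, by
\begin{align*}
[\alpha_0]\theta&:=\neg\alpha_0\lor(\alpha_0\land\theta),\\
[\alpha_0,\ldots,\alpha_n]\theta&:=\neg\alpha_0\lor\bigl(\alpha_0\land\Box[\alpha_1,\ldots,\alpha_n]\theta\bigr)\qquad(n\geq1).
\end{align*}
The depth of $[\alpha_0,\ldots,\alpha_n]\theta$ is the maximum of $\md(\theta)+n$ and the numbers $\md(\alpha_i)+i$.

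\begin{lemma}\label{path}
$T\models[\alpha_0,\ldots,\alpha_n]\theta$ if and only if $T\sv(\ext{\alpha_0},\ldots,\ext{\alpha_n})\models\theta$.
\end{lemma}

\begin{proof}
By flatness, the only split of $T$ that can witness $\neg\alpha\lor(\alpha\land\psi)$ consists of $T\setminus\ext{\alpha}$ and $T\cap\ext{\alpha}$. So this formula holds in $T$ exactly when $T\cap\ext{\alpha}\models\psi$. The claim follows by induction on $n$, since $T\sv(X_0)=T\cap X_0$ and $T\sv(X_0,\ldots,X_n)=R[T\cap X_0]\sv(X_1,\ldots,X_n)$ for $n\geq1$.
\end{proof}

Next we show that definable sieves suffice for suitable teams of the canonical model. A team $Q$ of $C$ is \emph{closed} if it contains every state $u$ such that $\tp_m(u)\in\tp_m(Q)$ for all $m$.

\begin{lemma}\label{canon}
Let $S\subseteq T$ be closed teams of $C$. If every path formula true in $T$ is true in $S$, then $S$ is dense in $T$.
\end{lemma}

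\begin{proof}
Let $\bar X=(X_0,\ldots,X_n)$ be a sieve, let $\theta\in\cA$ with $T\sv\bar X\models\theta$, and put $d=\md(\theta)$. Below, $Q$ ranges over the two teams $S$ and $T$.

We first make the sieve finite. For each $Q$ and each $\tau\in\tp_d(Q\sv\bar X)$, choose a path through $\bar X$ that starts in $Q$ and ends in a state of type $\tau$. Let $Y_i$ be the set of the $i$-th states of the chosen paths. Then $Y_i$ is a finite subset of $X_i$, and
\begin{equation}\label{eq1}
\tp_d(Q\sv\bar Y)=\tp_d(Q\sv\bar X).
\end{equation}

Now we approximate $\bar Y$ by definable sieves. Put $\alpha_i^m=\chi_{\tp_m(Y_i)}$ and $Y_i^m=\ext{\alpha^m_i}$. We claim that for all sufficiently large $m$,
\begin{equation}\label{eq2}
\tp_d(Q\sv\bar Y^m)=\tp_d(Q\sv\bar Y).
\end{equation}
The sets $Y_i^m$ decrease with $m$ and contain $Y_i$. So the left sides of \eqref{eq2} form a decreasing sequence of finite sets, each containing the right side. It suffices to show that a type $\tau$ which belongs to all of them belongs to the right side.

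For each $m$, take a path $u_0^mR\cdots Ru_n^m$ through $\bar Y^m$ with $u^m_0\in Q$ and $\tp_d(u_n^m)=\tau$. Each $u_i^m$ has the $m$-type of some member of $Y_i$. As $Y_0\times\cdots\times Y_n$ is finite, it contains a tuple $(y_0,\ldots,y_n)$ such that, for all $m$ in some infinite set $M$,
\[
\tp_m(y_i)=\tp_m(u_i^m)\quad\text{for all }i\le n.
\]
Then $\tp_m(y_0)\in\tp_m(Q)$ for all $m\in M$, and hence for all $m$. Since $Q$ is closed, $y_0\in Q$. Next let $i<n$ and $\alpha\in y_{i+1}$, and take $m\in M$ with $m>\md(\alpha)$. Then $u_{i+1}^m$ satisfies $\alpha$, so $u_i^m$ satisfies $\Diamond\alpha$, and therefore $\Diamond\alpha\in y_i$. This proves $y_iRy_{i+1}$. Finally, taking $m\in M$ with $m\geq d$ shows that $\tp_d(y_n)=\tau$. Thus $\tau\in\tp_d(Q\sv\bar Y)$, and the claim is proved.

Fix $m$ such that \eqref{eq2} holds for both teams. By \eqref{eq1}, \eqref{eq2} and Lemma~\ref{path},
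\[
Q\sv\bar X\models\theta\iff Q\models[\alpha_0^m,\ldots,\alpha_n^m]\theta .
\]
So this path formula holds in $T$. By assumption it holds in $S$, whence $S\sv\bar X\models\theta$.
\end{proof}

Call a formula \emph{basic} if it is an $\ML$-formula or a path formula. For each $m$, fix a finite list of basic formulas of depth at most $m$ that represents all such formulas up to equivalence. Let $\xi^m_{K,T}$ be the conjunction of the listed formulas that are true in $(K,T)$. For each $m$ there are only finitely many such conjunctions.

A pair $(K',S)$ satisfies $\xi^m_{K,T}$ if and only if it satisfies every basic formula of depth at most $m$ that is true in $(K,T)$. One of these formulas is $\chi_{\tp_m(T)}$, so
\begin{equation}\label{eq3}
K',S\models\xi^m_{K,T}\quad\Longrightarrow\quad\tp_m(S)\subseteq\tp_m(T).
\end{equation}
An \emph{$m$-counterexample} for a class $\cK$ consists of $(K,T)\in\cK$ and $(K',S)\notin\cK$ such that $K',S\models\xi^m_{K,T}$.

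\begin{lemma}\label{nf}
Assume that $\cK$ has no $m$-counterexample.
\begin{enumerate}[(a)]
\item If $\cK$ is nonempty, it is defined by the $\varovee$-disjunction of the formulas $\xi^m_{K,T}$, $(K,T)\in\cK$.
\item If $\cK$ is regular and all atoms in $\cA$ have the empty team property, then $\cK$ is defined by $\bigvee_{(K,T)\in\cK}\xi^m_{K,T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each member of $\cK$ satisfies its own disjunct, and each pair that satisfies a disjunct belongs to $\cK$. This gives (a). In (b), a member of $\cK$ satisfies the whole formula, because the other disjuncts hold in the empty team by Proposition~\ref{closure}(b). Conversely, a team that satisfies the formula is a union of teams in $\cK$, and so belongs to $\cK$.
\end{proof}

\begin{lemma}\label{key}
If $\cK$ is closed under team $k$-bisimulation and under dense subteams, then there is $m\geq k$ such that $\cK$ has no $m$-counterexample.
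\end{lemma}

\begin{proof}
Suppose that there is an $m$-counterexample for every $m\geq k$. Form a forest whose nodes on level $m\geq k$ are the pairs $(\tp_m(T),\tp_m(S))$ arising from $m$-counterexamples. The parent of a node on level $m+1$ is obtained by restricting its types to $m$-types. This is a node, since every $(m+1)$-counterexample is an $m$-counterexample. All levels are finite and nonempty, so by K\"onig's lemma there is an infinite branch $(A_m,B_m)_{m\geq k}$. Define teams of $C$ by
\[
T=\{u\mid \tp_m(u)\in A_m\text{ for all }m\geq k\},\qquad
S=\{u\mid \tp_m(u)\in B_m\text{ for all }m\geq k\}.
\]

We check that $\tp_m(T)=A_m$ for $m\geq k$. The inclusion from left to right is clear. Let $\tau_m\in A_m$. Since $A_j$ is the set of restrictions of the types in $A_{j+1}$, we can choose successively $\tau_{j+1}\in A_{j+1}$ with restriction $\tau_j$, for all $j\geq m$. The formulas $\chi_{\tau_j}$ form a finitely satisfiable set, which is contained in a state $u$ of $C$. Then $u\in T$ and $\tp_m(u)=\tau_m$. In the same way, $\tp_m(S)=B_m$.

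It follows that $S$ and $T$ are closed. By \eqref{eq3} we have $B_m\subseteq A_m$, so $S\subseteq T$. For each $m\geq k$, the teams $T$ and $S$ are team $m$-bisimilar to the two teams of an $m$-counterexample. Taking $m=k$ gives $(C,T)\in\cK$ and $(C,S)\notin\cK$. Taking $m$ large and using Proposition~\ref{closure}(a) shows that every path formula true in $T$ is true in $S$. By Lemma~\ref{canon}, $S$ is dense in $T$. This contradicts the assumption on $\cK$.
\end{proof}

We can now prove the characterisations. The first one does not require the atoms to be closed under unions.

\begin{theorem}\label{general}
Let $\Phi$ be finite and let $\cA$ be any set of atoms.
\begin{enumerate}[(a)]
\item A nonempty class is definable in $\ML(\varovee,\cA)$ if and only if it is closed under team $k$-bisimulation for some $k$ and under $\cA$-dense subteams.
\item Assume that all atoms in $\cA$ have the empty team property. Then a regular class is definable in $\ML(\cA)$ if and only if it is closed under $\cA$-dense subteams.
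\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Propositions~\ref{closure}(a) and~\ref{sound}. They are sufficient by Lemmas~\ref{key} and~\ref{nf}.
\end{proof}

\begin{theorem}\label{main}
Let $\Phi$ be finite and let $\cA$ be any set of regular atoms. A class is definable in $\ML(\cA)$ if and only if it has the empty team property, is closed under unions, is closed under team $k$-bisimulation for some $k$, and is closed under $\cA$-dense subteams.
\end{theorem}

\begin{proof}
Every definable class is regular by Proposition~\ref{closure}. Now apply Theorem~\ref{general}(b).
\end{proof}

Whether the fourth condition can be dropped depends only on teams with two states.

\begin{corollary}\label{complete}
Let $\cA$ be a set of regular atoms. Then $\ML(\cA)$ defines all regular classes if and only if the following holds in every model: if $\{w'\}$ is $\cA$-dense in $\{w,w'\}$, then $w$ and $w'$ satisfy the same $\ML$-formulas.
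\end{corollary}

\begin{proof}
Suppose that $\{w'\}$ is dense in $\{w,w'\}$ and that $\alpha$ is true at $w$ and false at $w'$. Then the regular class $\top\subseteq\alpha$ is not closed under dense subteams, so it is not definable.

Conversely, assume the condition, and let $S$ be dense in $T$. If $S$ is nonempty, fix $w'\in S$. For each $w\in T\setminus S$, Lemma~\ref{steps} shows that $\{w'\}$ is dense in $\{w,w'\}$. Hence $\tp_k(S)=\tp_k(T)$ for all $k$. Together with the empty team property, this shows that every regular class is closed under dense subteams. So Theorem~\ref{main} applies.
\end{proof}

The condition clearly holds if $\cA$ contains the atoms $\top\subseteq\alpha$. This gives the theorem of Hella and Stumpf and its refinement in \cite{ahy}. For the inclusion atoms, Theorem~\ref{general}(a) gives the result of \cite{kmsv} quoted in the introduction. For $\cA=\emptyset$ all subteams are dense, and it gives the characterisation of $\ML(\varovee)$ in \cite{hlsv}.

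\begin{remark}
Let $\cL$ be any collection of regular classes that contains the $\ML$-definable ones and is closed under $\land$, $\lor$ and $\Box$. The formula in Lemma~\ref{nf}(b) is built from $\ML$-formulas and atoms with these three operations. Taking $\cA=\cL$, we see that $\cL$ consists of exactly the classes definable in $\ML(\cL)$. So Theorem~\ref{main} characterises every such $\cL$, and $\cL$ is automatically closed under $\Diamond$.
\end{remark}

\section{Modal logic with restricted inclusion atoms}

For a nonempty set $\Gamma$ of $\ML$-formulas, let $\MINC[\Gamma]$ be modal logic with those inclusion atoms whose arguments all belong to $\Gamma$. Thus $\MINC[\Phi]$ is the logic of \cite{hkmv}. We write $\ML_d$ for the set of $\ML$-formulas of depth at most $d$. In this section we show that, for these logics, density can be checked on pairs of states. We set this up in a way that will also serve in the next section.

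\begin{definition}
Let $E$ assign to each model a binary relation on its states. We say that $E$ \emph{governs} $\cA$ if the following hold in every model.
\begin{enumerate}
\item[(G1)] If not $wEw'$, then some atom in $\cA$ is true in $\{w,w'\}$ and false in $\{w'\}$.
\item[(G2)] If $S\subseteq T$ and $wEw'$ for all $w\in T\setminus S$ and $w'\in S$, then each atom in $\cA$ that is true in $T$ is true in $S$.
\end{enumerate}
A relation $Z\subseteq E$ is an \emph{$E$-absorption} if
\[
wZw',\quad v\in R[w]\setminus R[w'],\quad v'\in R[w']\quad\Longrightarrow\quad vZv'.
\]
The union of all $E$-absorptions in a model is again one. We denote it by $\sqsubseteq_E$, and we say that $w'$ \emph{absorbs} $w$ if $w\sqsubseteq_Ew'$.
\end{definition}

\begin{lemma}\label{absorb}
Let $E$ govern $\cA$. Then $S$ is $\cA$-dense in $T$ if and only if $S\subseteq T$ and every state in $S$ absorbs every state in $T\setminus S$.
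\end{lemma}

\begin{proof}
Let $wZw'$ mean that $\{w'\}$ is dense in $\{w,w'\}$. By (G1), $Z\subseteq E$. If $wZw'$, then $R[w']$ is dense in $R[w]\cup R[w']$ by Lemma~\ref{steps}. Given $v\in R[w]\setminus R[w']$ and $v'\in R[w']$, we intersect with $\{v,v'\}$ and obtain $vZv'$. So $Z$ is an $E$-absorption. Now let $S$ be dense in $T$, $w\in T\setminus S$ and $w'\in S$. Intersecting with $\{w,w'\}$ gives $wZw'$, so $w'$ absorbs $w$.

For the converse, call a pair $(S,T)$ \emph{good} if it satisfies the right side. If $(S,T)$ is good, then clearly so is $(S\cap X,T\cap X)$. We show that $(R[S],R[T])$ is good too. Let $v\in R[T]\setminus R[S]$ and $v'\in R[S]$. Choose $w\in T$ and $w'\in S$ with $wRv$ and $w'Rv'$. As $v\notin R[S]$, we have $w\notin S$ and $v\notin R[w']$. So $w\sqsubseteq_Ew'$, and therefore $v\sqsubseteq_Ev'$. It follows that $(S\sv\bar X,T\sv\bar X)$ is good for every sieve $\bar X$. By (G2), $S$ is dense in $T$.
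\end{proof}

Call a state \emph{$\Gamma$-uniform} if it satisfies all formulas in $\Gamma$ or none of them. Define
\[
w\,E_\Gamma\,w'\iff w\text{ and }w'\text{ agree on all formulas in }\Gamma\text{, or }w'\text{ is $\Gamma$-uniform}.
\]
We write $\sqsubseteq_\Gamma$ for the corresponding absorption relation.

\begin{lemma}\label{govern}
$E_\Gamma$ governs the set of all inclusion atoms over $\Gamma$, and also the set of the unary ones.
\end{lemma}

\begin{proof}
For (G1), assume that $w$ and $w'$ disagree on $\gamma\in\Gamma$ and that $w'$ is not $\Gamma$-uniform. Choose $\delta\in\Gamma$ whose truth value at $w'$ differs from that of $\gamma$. The unary atom $\delta\subseteq\gamma$ is false in $\{w'\}$. It is true in $\{w,w'\}$, because $\gamma$ takes both truth values there.

For (G2), let $S$ and $T$ be as in that condition. If all states in $S$ are $\Gamma$-uniform, then every inclusion atom over $\Gamma$ holds in $S$, each state being its own witness. Otherwise some $w'\in S$ is not $\Gamma$-uniform, and all states in $T\setminus S$ agree with $w'$ on $\Gamma$. Then $S$ and $T$ realise the same truth assignments to $\Gamma$, so they satisfy the same inclusion atoms over $\Gamma$.
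\end{proof}

\begin{theorem}\label{gamma}
Let $\Phi$ be finite and let $\Gamma$ be a nonempty set of $\ML$-formulas. A class $\cK$ is definable in $\MINC[\Gamma]$ if and only if it is regular and has the following property:
\begin{itemize}
\item[$(\ast)$] if $(K,T)\in\cK$, $S\subseteq T$, and $w\sqsubseteq_\Gamma w'$ for all $w\in T\setminus S$ and $w'\in S$, then $(K,S)\in\cK$.
\end{itemize}
Every such class has a definition in $\MINC[\Gamma]$ in which all inclusion atoms are unary.
\end{theorem}

\begin{proof}
By Lemmas~\ref{absorb} and~\ref{govern}, $(\ast)$ is closure under dense subteams, both for all inclusion atoms over $\Gamma$ and for the unary ones. Apply Theorem~\ref{main} to these two sets.
\end{proof}

The reduction to unary atoms was known when constants and compound arguments are available \cite{hs,yang,ahy}. Theorem~\ref{gamma} shows that no new arguments are needed.

To separate logics we use the following formulas. If $\alpha$ and $\beta$ are \emph{exclusive}, that is, no state satisfies both, put
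\[
\langle\alpha,\beta\rangle:=(\alpha\lor\beta)\land(\top\subseteq\alpha).
\]
Note that $\langle\alpha,\neg\alpha\rangle$ is equivalent to $\top\subseteq\alpha$.

\begin{lemma}\label{sep}
Let $E$ govern a set $\cA$ of regular atoms, and let $\alpha$ and $\beta$ be exclusive. Then $\langle\alpha,\beta\rangle$ is definable in $\ML(\cA)$ if and only if no model has states $w\in\ext{\alpha}$ and $w'\in\ext{\beta}$ with $w\sqsubseteq_Ew'$.
\end{lemma}

\begin{proof}
If there are such states, then $\{w'\}$ is dense in $\{w,w'\}$ by Lemma~\ref{absorb}. The formula is true in $\{w,w'\}$ and false in $\{w'\}$, so it is not definable.

If the formula is not definable, then by Theorem~\ref{main} it is true in some team $T$ and false in a dense subteam $S$. Then $S$ is nonempty and all its states satisfy $\beta$, while $T$ contains a state $w$ that satisfies $\alpha$. So $w\notin S$, and by Lemma~\ref{absorb} any $w'\in S$ absorbs $w$.
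\end{proof}

\begin{corollary}
In expressive power, $\MINC[\Phi]<\MINC[\ML_0]<\MINC[\ML_1]<\cdots$.
\end{corollary}

\begin{proof}
Take two states $w,w'$ without successors, such that $w$ satisfies $p$ and $w'$ satisfies no proposition symbol. Then $w\sqsubseteq_\Phi w'$, so $\top\subseteq p$ is not definable in $\MINC[\Phi]$.

Now let $\Gamma=\ML_d$. Consider states $x_0,\ldots,x_d,y$ at which all proposition symbols are false, with
\[
R[x_0]=\emptyset,\qquad R[x_{i+1}]=\{x_i\}\quad(i<d),\qquad R[y]=R[x_d]\cup\{x_d\}.
\]
By induction on $j$, all $x_i$ with $i\geq j$ have the same $j$-type. Hence $x_d$ and $y$ have the same $d$-type, and so $x_dE_\Gamma y$. Since $R[x_d]\subseteq R[y]$, the single pair $(x_d,y)$ forms an $E_\Gamma$-absorption. But $\Box^{d+1}\bot$ is true at $x_d$ and false at $y$. So $\top\subseteq\Box^{d+1}\bot$ is not definable in $\MINC[\ML_d]$.
\end{proof}

Lemma~\ref{key} gives no bound on the depth of a definition. For the logics in this hierarchy we can obtain the best possible bound.

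\begin{theorem}\label{finite}
Let $\Gamma$ be $\Phi$ or $\ML_d$, and let $\cK$ be a regular class closed under team $k$-bisimulation. The following are equivalent.
\begin{enumerate}[(i)]
\item $\cK$ is definable in $\MINC[\Gamma]$.
\item Condition $(\ast)$ holds for the model $U_k$ and all teams $T\subseteq L_k$.
\item $\cK$ is definable by a formula of $\MINC[\Gamma]$ of depth at most $k$.
\end{enumerate}
In particular, it is decidable whether a given $\MINC$-formula is definable in $\MINC[\Gamma]$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem~\ref{gamma}. Assume (ii). By Lemma~\ref{nf}(b), it suffices to show that $\cK$ has no $k$-counterexample. Suppose that it has one. We may replace its two teams by team $k$-bisimilar teams $T,S\subseteq L_k$ of $U_k$. Then $(U_k,T)\in\cK$, $(U_k,S)\notin\cK$, and every basic formula of depth at most $k$ that is true in $T$ is true in $S$. By \eqref{eq3}, $S\subseteq T$. We show that $S$ is dense in $T$, which contradicts (ii) by Lemma~\ref{absorb}.

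Let $\bar X=(X_0,\ldots,X_n)$ be a sieve, and let $\theta$ be an inclusion atom over $\Gamma$ that is true in $T\sv\bar X$. If $n>k$, then $S\sv\bar X=T\sv\bar X=\emptyset$, and we are done. So let $n\le k$. The $i$-th state of a path starting in $L_k$ lies in $L_{k-i}$. Every subset of $L_j$ is defined within $L_j$ by a formula $\chi_A$ of depth at most $j$. Choose $\alpha_i$ of depth at most $k-i$ with $\ext{\alpha_i}\cap L_{k-i}=X_i\cap L_{k-i}$.

Next, replace each argument of $\theta$ of depth greater than $k-n$ by a formula of depth at most $k-n$ that defines the same subset of $L_{k-n}$. The resulting atom $\theta'$ is still over $\Gamma$: nothing is replaced if $\Gamma=\Phi$, and a replacement only lowers the depth. It agrees with $\theta$ on all subsets of $L_{k-n}$. By Lemma~\ref{path}, for every $Q\subseteq L_k$,
\[
Q\sv\bar X\models\theta\iff Q\models[\alpha_0,\ldots,\alpha_n]\theta'.
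\]
This path formula has depth at most $k$ and is true in $T$. So it is true in $S$, and $S\sv\bar X\models\theta$.

Finally, for a given formula of depth $k$, condition (ii) is a finite check. Indeed, $U_k$ is finite, and $\sqsubseteq_\Gamma$ is computed from $E_\Gamma$ by repeatedly deleting pairs that violate the absorption condition.
\end{proof}

\section{A lower bound for the definability problem}

We now show that Theorem~\ref{finite} does not extend to arbitrary finite sets of regular atoms. The atoms we use have the form $\langle\alpha,\beta\rangle$. For a set $P$ of pairs of exclusive formulas, put $\cA_P=\{\langle\alpha,\beta\rangle\mid(\alpha,\beta)\in P\}$. Let $wE_Pw'$ hold unless $w\in\ext{\alpha}$ and $w'\in\ext{\beta}$ for some $(\alpha,\beta)\in P$.

\begin{lemma}\label{pairs}
$E_P$ governs $\cA_P$.
\end{lemma}

\begin{proof}
If $w\in\ext{\alpha}$ and $w'\in\ext{\beta}$, then $\langle\alpha,\beta\rangle$ is true in $\{w,w'\}$ and false in $\{w'\}$. This gives (G1). If $\langle\alpha,\beta\rangle$ is true in $T$ and false in $S\subseteq T$, then $\emptyset\neq S\subseteq\ext{\beta}$ and $T\setminus S$ meets $\ext{\alpha}$. This gives (G2).
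\end{proof}

\begin{example}
Let $\delta_n=\Diamond^n\top\land\Box^{n+1}\bot$, $\alpha_n=\delta_n\land p$ and $\beta_n=\delta_n\land\neg p$. For $I\subseteq\N$, let $P(I)=\{(\alpha_n,\beta_n)\mid n\in I\}$. Take states $w\in\ext{\alpha_n}$ and $w'\in\ext{\beta_n}$ with the same successors. The formulas $\delta_n$ are pairwise exclusive, so $\{(w,w')\}$ is an $E_{P(I)}$-absorption if $n\notin I$. By Lemma~\ref{sep}, $\langle\alpha_n,\beta_n\rangle$ is definable in $\ML(\cA_{P(I)})$ exactly when $n\in I$. Hence Theorem~\ref{main} covers continuum many inequivalent logics.
\end{example}

A \emph{tiling system} is a finite set $D$ with two relations $D_h,D_v\subseteq D^2$. A \emph{tiling} is a map $c\colon\N^2\to D$ such that $(c(n,j),c(n,j+1))\in D_h$ and $(c(n,j),c(n+1,j))\in D_v$ for all $n,j$. It \emph{extends} a word $\bar c=c_0\ldots c_\ell$ if $c(0,j)=c_j$ for all $j\le\ell$.

We fix a tiling system for which it is undecidable whether a given word extends to a tiling. It is obtained by the usual encoding of computations (cf.\ \cite[Appendix A]{bgg}), which we recall. Take a deterministic Turing machine with an undecidable halting problem that works on a one-way tape with a left end marker and never writes a blank. Write configurations as infinite words in which the scanned letter is tagged with the state. Each letter of the next configuration is a function $g$ of a window of three letters, where $g$ ignores the left letter at the end marker. The tiles are the windows without a halting state in which an untagged blank in the middle is followed by another one. The relation $D_h$ says that two windows overlap, and $D_v$ says that the middle letter of the second is the $g$-value of the first. The windows of an initial configuration up to its first blank then extend to a tiling exactly when the machine does not halt.

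We encode tilings by absorption. Choose $\Phi$ large enough that there is a surjection from the $0$-types onto $\{\kd t,\kd u,\kd x,\kd s,\kd y\}\times\{0,1\}\times D$, and fix one. Every state $w$ then has a \emph{kind}, a \emph{parity} and a tile $\tile(w)$. States of kind $\kd t$, $\kd u$ or $\kd x$ are \emph{left}, and the others are \emph{right}.

The idea is that each row of a tiling is represented twice, by a left path and by a right path. Absorption compares the $n$-th right path with the $n$-th and the $(n+1)$-st left path. Shared successors switch off all other comparisons.

A pair $(w,w')$ of a left state and a right state is \emph{correct} if it satisfies the following conditions.
\begin{enumerate}
\item[(C1)] If $w$ has kind $\kd t$, it has a successor of kind $\kd t$ and opposite parity, and a successor of kind $\kd u$ and the same parity.
\item[(C2)] If $w$ has kind $\kd u$ or $\kd x$, it has a successor $v$ of kind $\kd x$ and the same parity such that $(\tile(w),\tile(v))\in D_h$.
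\item[(C3)] If $w'$ has kind $\kd s$, it has a successor of kind $\kd s$ and opposite parity, a successor of kind $\kd y$ and the same parity, and no successor of kind $\kd t$ or $\kd u$.
\item[(C4)] If $w'$ has kind $\kd y$, it has a successor of kind $\kd y$ and the same parity, and no successor of kind $\kd u$ or $\kd x$.
\item[(C5)] If $w$ has kind $\kd u$ or $\kd x$, $w'$ has kind $\kd y$, and their parities agree, then all successors of $w'$ of kind $\kd y$ have the tile of $w$.
\item[(C6)] If $w$ has kind $\kd u$ or $\kd x$, $w'$ has kind $\kd y$, and their parities differ, then $(\tile(w'),\tile(w))\in D_v$.
\end{enumerate}
Correctness depends only on the $1$-types of $w$ and $w'$. Let $P$ be the finite set of pairs $(\chi_\tau,\chi_\sigma)$ such that $\tau$ and $\sigma$ are the $1$-types of a left state and a right state that form an incorrect pair. These formulas are exclusive, since the kinds differ. Thus $wE_Pw'$ fails exactly when $w$ is left, $w'$ is right, and the pair is incorrect. We write $\sqsubseteq$ for $\sqsubseteq_{E_P}$.

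Let $\beta$ say that a state has kind $\kd s$ and parity $0$. For a word $\bar c=c_0\ldots c_\ell$, let $\alpha_{\bar c}$ be an $\ML$-formula that says the following about a state $w$:
\begin{itemize}
\item $w$ has kind $\kd t$ and parity $0$;
\item for each $j\le\ell$ and each path $wRv_0R\cdots Rv_j$ in which $v_0$ has kind $\kd u$ and $v_1,\ldots,v_j$ have kind $\kd x$, the tile of $v_j$ is $c_j$.
\end{itemize}
Such a formula can be computed from $\bar c$, and $\alpha_{\bar c}$ and $\beta$ are exclusive.

\begin{lemma}\label{tiling}
The word $\bar c$ extends to a tiling if and only if some model has states $w\in\ext{\alpha_{\bar c}}$ and $w'\in\ext{\beta}$ with $w\sqsubseteq w'$.
\end{lemma}

\begin{proof}
Assume first that $t_0\in\ext{\alpha_{\bar c}}$, $s_0\in\ext{\beta}$ and $t_0\sqsubseteq s_0$. Suppose that we have found $t_n\sqsubseteq s_n$, of kinds $\kd t$ and $\kd s$ and of parity $n\bmod2$. By (C1) and (C3), choose successors $t_{n+1},x_{n,0}$ of $t_n$, of kinds $\kd t,\kd u$, and successors $s_{n+1},y_{n,0}$ of $s_n$, of kinds $\kd s,\kd y$, with the parities stated there. By (C3), neither $t_{n+1}$ nor $x_{n,0}$ is a successor of $s_n$. Hence
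\[
t_{n+1}\sqsubseteq s_{n+1},\qquad x_{n,0}\sqsubseteq y_{n,0},\qquad t_{n+1}\sqsubseteq y_{n,0}.
\]
Given $x_{n,j}\sqsubseteq y_{n,j}$, choose successors $x_{n,j+1}$ and $y_{n,j+1}$ as in (C2) and (C4). By (C4), $y_{n,j}$ has no successor of kind $\kd u$ or $\kd x$. So $x_{n,j+1}\sqsubseteq y_{n,j+1}$, and the construction continues. For the same reason, $t_{n+1}\sqsubseteq y_{n,0}$ gives $x_{n+1,0}\sqsubseteq y_{n,1}$, and then by induction
\[
x_{n+1,j}\sqsubseteq y_{n,j+1}\quad\text{for all }j.
\]

All $x_{n,j}$ and $y_{n,j}$ have parity $n\bmod2$. Put $c(n,j)=\tile(x_{n,j})$. The horizontal constraints hold by the choice of $x_{n,j+1}$. Condition (C5) for $(x_{n,j},y_{n,j})$ gives $\tile(y_{n,j+1})=c(n,j)$. Condition (C6) for $(x_{n+1,j},y_{n,j+1})$ then gives $(c(n,j),c(n+1,j))\in D_v$. So $c$ is a tiling, and it extends $\bar c$ because $t_0$ satisfies $\alpha_{\bar c}$.

For the other direction, let $c$ be a tiling that extends $\bar c$. Take distinct states $t_n,s_n,x_{n,j},y_{n,j}$ for $n,j\in\N$, each of parity $n\bmod2$. Their kinds are given by their names, except that $x_{n,0}$ has kind $\kd u$. The states $x_{n,j}$ and $y_{n,j+1}$ have the tile $c(n,j)$, and the remaining tiles are arbitrary. The edges are
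\begin{gather*}
t_n\to t_{n+1},\qquad t_n\to x_{n,0},\qquad x_{n,j}\to x_{n,j+1},\\
s_n\to s_{n+1},\qquad s_n\to y_{n,0},\qquad y_{n,j}\to y_{n,j+1},\\
s_{n+1}\to x_{n,1},\qquad y_{n,0}\to t_{n+2}.
\end{gather*}
Then $t_0\in\ext{\alpha_{\bar c}}$ and $s_0\in\ext{\beta}$. Let $Z$ consist of all pairs of two left states and all pairs in the first column of the following table.
\[
\begin{array}{c|c|c}
(w,w') & R[w]\setminus R[w'] & \text{right states in }R[w']\\\hline
(t_n,s_n) & t_{n+1},\ x_{n,0} & s_{n+1},\ y_{n,0}\\
(t_{n+1},y_{n,0}) & x_{n+1,0} & y_{n,1}\\
(x_{n,0},s_{n+1}) & \text{none} & s_{n+2},\ y_{n+1,0}\\
(x_{n,j},y_{n,j}) & x_{n,j+1} & y_{n,j+1}\\
(x_{n+1,j},y_{n,j+1}) & x_{n+1,j+1} & y_{n,j+2}
\end{array}
\]
Conditions (C1)--(C4) hold for all states of the model. Condition (C5) concerns only the fourth row and (C6) only the fifth, and both hold by the choice of tiles. So $Z\subseteq E_P$.

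Now let $wZw'$, $v\in R[w]\setminus R[w']$ and $v'\in R[w']$. Left states have only left successors, so $v$ is left. If $v'$ is left too, then $vZv'$. Otherwise $w'$ is right, so $(w,w')$ occurs in the table, and inspection shows that $(v,v')$ occurs in its first column. Thus $Z$ is an $E_P$-absorption, and $t_0\sqsubseteq s_0$.
\end{proof}

\begin{theorem}\label{undec}
There are a finite set $\Phi$ and a finite set $\cA$ of regular atoms of modal depth at most one such that the following hold.
\begin{enumerate}[(a)]
\item It is undecidable whether a given $\MINC$-formula is definable in $\ML(\cA)$.
\item There is no computable function $f$ such that every $\MINC$-formula of depth $k$ that is definable in $\ML(\cA)$ has a definition there of depth at most $f(k)$.
\item Some regular class is closed under $\cA$-dense subteams in all finite models, but is not definable in $\ML(\cA)$.
\end{enumerate}
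\end{theorem}

\begin{proof}
Let $\cA=\cA_P$. By Lemmas~\ref{sep}, \ref{pairs} and~\ref{tiling}, the formula $\langle\alpha_{\bar c},\beta\rangle$ is definable in $\ML(\cA)$ if and only if $\bar c$ does not extend to a tiling. This proves (a).

Equivalence of formulas of depth at most $m$ is decidable, by evaluating them in all subsets of $L_m$ in $U_m$. So we can compute, by recursion on $m$, a finite list of all $\ML(\cA)$-formulas of depth at most $m$ up to equivalence. Start with the literals, the atoms of depth at most $m$, and the formulas $\Diamond\psi$ and $\Box\psi$ for $\psi$ in the previous list. Then close under $\land$ and $\lor$ until nothing new appears. A function $f$ as in (b) would therefore give a decision procedure, contrary to (a).

The same lists show that definability is semi-decidable. If (c) failed, every undefinable $\MINC$-formula would be true in some team of a finite model and false in a dense subteam. By Proposition~\ref{sound}, definable formulas have no such witness. By Lemma~\ref{absorb}, density in a finite model is decidable. So undefinability would be semi-decidable as well, again contrary to (a).
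\end{proof}

\section{Concluding remarks}

One additional closure property extends the theorem of Hella and Stumpf from inclusion atoms to all sets of regular atoms. For inclusion atoms with restricted arguments, this property is described by absorption between states. When the arguments are the proposition symbols, or the formulas up to a fixed depth, it can be tested in a finite model and yields definitions of optimal modal depth. For general finite sets of regular atoms it has to refer to infinite models, and the depth of a definition cannot be bounded computably.

Two questions remain. For atoms that have the empty team property but are not closed under unions, Theorem~\ref{general} describes all classes definable in $\ML(\varovee,\cA)$, but only the union closed classes definable in $\ML(\cA)$. Is there a closure property that describes the others? Secondly, the procedure in Theorem~\ref{finite} is non-elementary, because of the size of $U_k$. What is the exact complexity of deciding whether a formula of modal inclusion logic can be written with purely propositional atoms?

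\begin{thebibliography}{99}
\bibitem{ahy} A.~Anttila, M.~H\"aggblom and F.~Yang. Axiomatizing modal inclusion logic and its variants. arXiv:2312.02285.
\bibitem{brv} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.
\bibitem{bgg} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.
\bibitem{galliani} P.~Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. \emph{Annals of Pure and Applied Logic} 163(1):68--84, 2012.
\bibitem{go} V.~Goranko and M.~Otto. Model theory of modal logic. In \emph{Handbook of Modal Logic}, Elsevier, 2007.
\bibitem{hhv} M.~H\"aggblom, M.~Hirvonen and J.~V\"a\"an\"anen. Expressibility and inexpressibility in propositional team logics. arXiv:2512.15680.
\bibitem{hkmvi} L.~Hella, A.~Kuusisto, A.~Meier and J.~Virtema. Model checking and validity in propositional and modal inclusion logics. \emph{Journal of Logic and Computation} 29(5):605--630, 2019.
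\bibitem{hkmv} L.~Hella, A.~Kuusisto, A.~Meier and H.~Vollmer. Satisfiability of modal inclusion logic: lax and strict semantics. arXiv:1504.06409.
\bibitem{hlsv} L.~Hella, K.~Luosto, K.~Sano and J.~Virtema. The expressive power of modal dependence logic. In \emph{Advances in Modal Logic} 10, 2014. arXiv:1406.6266.
\bibitem{hs} L.~Hella and J.~Stumpf. The expressive power of modal logic with inclusion atoms. In \emph{GandALF 2015}, EPTCS 193:129--143, 2015. arXiv:1509.07204.
\bibitem{hodges} W.~Hodges. Compositional semantics for a language of imperfect information. \emph{Logic Journal of the IGPL} 5(4):539--563, 1997.
\bibitem{mil} J.~Kontinen, J.-S.~M\"uller, H.~Schnoor and H.~Vollmer. Modal independence logic. arXiv:1404.0144.
\bibitem{kmsv} J.~Kontinen, J.-S.~M\"uller, H.~Schnoor and H.~Vollmer. A van Benthem theorem for modal team semantics. In \emph{CSL 2015}. arXiv:1410.6648.
\bibitem{kuusisto} A.~Kuusisto. A double team semantics for generalized quantifiers. \emph{Journal of Logic, Language and Information} 24(2):149--191, 2015.
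\bibitem{sv} K.~Sano and J.~Virtema. Characterizing relative frame definability in team semantics via the universal modality. arXiv:1606.05140.
\bibitem{vaananen} J.~V\"a\"an\"anen. Modal dependence logic. In \emph{New Perspectives on Games and Interaction}, Amsterdam University Press, 2008.
\bibitem{yang} F.~Yang. Propositional union closed team logics. \emph{Annals of Pure and Applied Logic} 173(6), 2022. arXiv:2008.10324.
\end{thebibliography}

\end{document}
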